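# A Short Proof of Linear Convergence for Sticking the Landing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration complexity of black-box variational inference with the sticking-the-landing (STL) estimator stated by Kim, Ma and Gardner (2024). It covers non-Gaussian base distributions and misspecified families, with constants no larger than theirs. The statement has to be corrected first, because it is false as printed. With triangular scale matrices it fails for a standard Gaussian target, whatever the stepsize. With a misspecified non-Gaussian family it can fail at coarse accuracy. We prove both counterexamples. Outside the coarse-accuracy regime, we prove the published bound for symmetric and diagonal scales, and also for triangular scales once the control variate is capped.

## 1 INTRODUCTION

Black-box variational inference (BBVI) fits a distribution $q_\lambda$ to a target $\pi$ by stochastic gradient descent (SGD). The STL estimator of Roeder et al. (2017) vanishes identically when $q_\lambda=\pi$, which makes geometric, or "linear," convergence possible with a fixed stepsize. Domke et al. (2023) proved such a rate for Gaussian families with symmetric scale matrices.

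The main theorem of Kim et al. (2024, Theorem 6, "Complexity of Fixed Stepsize BBVI with STL") treats general location-scale families. Let $\pi$ be $\mu$-strongly log-concave and $L$-log-smooth on $\mathbb R^d$. The theorem asserts that projected SGD with some fixed stepsize attains $\mathbb E\|\lambda_T-\lambda_*\|^2\le\epsilon$ once

$$
T\ \ge\ 8\kappa^2(d+k_\varphi)\left(1+\frac{\sqrt{\mathrm D_{\mathrm F^4}(q_{\lambda_*},\pi)}}{L^2\epsilon}\right)\log\frac{2\Delta^2}{\epsilon}. \tag{1}
$$

Here $\kappa=L/\mu$, $\Delta=\|\lambda_0-\lambda_*\|$, $k_\varphi$ is the kurtosis of the base distribution, and $\mathrm D_{\mathrm F^4}(q,\pi)=\mathbb E_q\|\nabla\log\pi-\nabla\log q\|^4$. The scale matrix is triangular, and only its diagonal is constrained.

This exact assertion is false, so we prove a corrected one and show that both corrections are needed.

**Contributions.** Appendix A lists the results, and Appendix B describes what we take from earlier work.

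- **We prove the complexity bound from one identity and one recursion.** Theorem 1 relies on no earlier result about BBVI or SGD. For Gaussian families it improves the constant $8$ to $5$.
- **We identify two failures of the printed statement.** Proposition 1 concerns triangular scales. Proposition 2 concerns misspecified non-Gaussian families at coarse accuracy.
- **We recover the triangular case.** Theorem 2 keeps the family, domain and $\Theta(d)$ projection of Kim et al. It modifies STL only where the scale matrix has a small singular value.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. A subscript $*$ means evaluation at the optimum $\lambda_*$.

### 2.1 Target and Variational Family

**Assumption 1 (Target).** The potential $V=-\log\pi$ is $\mu$-strongly convex, and $\nabla V$ is $L$-Lipschitz.

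**Assumption 2 (Base Distribution).** The coordinates of $u\sim\varphi$ are i.i.d. and symmetric, with $\mathbb Eu_i^2=1$ and $\mathbb Eu_i^4=k_\varphi<\infty$. Their density is absolutely continuous on $\mathbb R$.

Both assumptions hold throughout. Absolute continuity makes STL unbiased, which Kim et al. take as given. For a uniform base, for example, STL is biased.

Collect the location and scale into one matrix $\lambda=[m,C]$, and put

$$
\bar u=(1,u),\qquad z=\lambda\bar u=m+Cu,\qquad s=-\nabla\log\varphi(u).
$$

The law of $z$ is $q_\lambda$. Up to a constant, its KL divergence to $\pi$ is $F(\lambda)=\mathbb EV(z)-\log\det C$.

### 2.2 Scale Parameterization

The scale $C$ ranges over one of three linear spaces: diagonal, symmetric, or lower triangular matrices. Let $P$ be the orthogonal projection onto the corresponding space of parameters $[m,C]$. In that space, define the closed convex set

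$$
\Lambda_L=\{[m,C]:\text{ every eigenvalue of }C\text{ is at least }L^{-1/2}\},
$$

and let $\lambda_*$ be the minimizer of $F$ on it. For diagonal and symmetric scales,

$$
\|C^{-1}\|_{\rm op}\le\sqrt L\quad\text{on }\Lambda_L. \tag{2}
$$

For triangular scales, (2) fails when $d\ge2$.

### 2.3 Gradient Estimator

Since $\nabla\log q_\lambda(z)=-C^{-\top}s$, the STL estimator of $\nabla F$ is

$$
g=P(r\bar u^\top),\qquad r=\nabla V(z)-C^{-\top}s .
$$

Starting from $\lambda_0\in\Lambda_L$, BBVI iterates $\lambda_{t+1}=\operatorname{proj}_{\Lambda_L}(\lambda_t-\gamma g_t)$ with a fresh $u$ at each step. Set

$$
\rho=(\mathbb E\|r_*\|^4)^{1/4}=\mathrm D_{\mathrm F^4}(q_{\lambda_*},\pi)^{1/4},\qquad K=d+k_\varphi,\qquad J=\|\bar u\|^2 .
$$

We assume $\rho<\infty$, since otherwise (1) is vacuous. Then $s=C_*^\top(\nabla V(z_*)-r_*)$ has a finite fourth moment.

Integration by parts gives $\mathbb E[\phi s]=\mathbb E\nabla\phi$ whenever $\phi(u)$ is locally Lipschitz and $\phi$, $\phi s$, $\nabla\phi$ are integrable. Together with independence and symmetry, this yields

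$$
\begin{gathered}
\mathbb E\,\bar u\bar u^\top=I,\qquad \mathbb E\,s\bar u^\top=[0,I],\qquad \mathbb E\,Jss^\top=WI,\\
\mathbb E\,J\bar u\bar u^\top=\operatorname{diag}(d+1,K,\dots,K)\preceq KI,\qquad \mathbb EJ^2=(d+1)^2+d(k_\varphi-1)\le K^2,
\end{gathered}\tag{3}
$$

where $W=\mathbb EJs_1^2$. For the Gaussian base, $s=u$ and $W=K$. Finally, write

$$
\|X\|_J=(\mathbb EJ\|X\|^2)^{1/2},\qquad \omega=\sqrt W\,\|C_*^{-1}\|_{\rm op}.
$$

## 3 MAIN RESULTS

### 3.1 Two Necessary Corrections

The gap in Kim et al. is the bound on the term $V_2$ in the proof of their Theorem 1. That step replaces the score $-C^{-\top}s$ by the parameter gradient of the log-determinant. The latter depends neither on the off-diagonal entries of $C^{-1}$ nor on $s$. Each omission leads to a counterexample.

**Proposition 1 (Triangular Scales).** *Let $d\ge16$, $\pi=\varphi=\mathcal N(0,I)$ and $\mu=L=1$, with triangular scales. Let $m_0=0$, and let $C_0$ be bidiagonal with $1$ on the diagonal and $-2$ below it. Then $\mathbb E\|\lambda_T-\lambda_*\|^2>1$ for every $\gamma>0$ and every $T\le d^2/8$.*

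*Proof.* See §C.2.

Here $\rho=0$ and $\Delta^2=4(d-1)$. For $d=1000$ and $\epsilon=1$, the choice $T=73{,}000$ satisfies (1), yet more than $125{,}000$ steps are required.

**Proposition 2 (Coarse Accuracy).** *Let $d=1$, $\pi=\mathcal N(0,1)$ and $\mu=\epsilon=1$. There are $L\ge1$, a smooth non-Gaussian base, a point $\lambda_0\in\Lambda_L$, and a $T$ satisfying (1), such that $\mathbb E\|\lambda_T-\lambda_*\|^2>1$ for every $\gamma>0$.*

*Proof.* See §C.3.

Neither proposition is used in the convergence proof.

### 3.2 Analysis of the STL Estimator

**Lemma 1 (Key Lemma).** *In any of the three parameterizations, let $\lambda\in\Lambda_L$ and $\delta=\lambda-\lambda_*$. Then*

$$
\langle\mathbb Eg,\delta\rangle\ge\mu\|\delta\|^2, \tag{4}
$$

$$
(\mathbb E\|g\|^2)^{1/2}\le\big(\sqrt K L+\omega\|C^{-1}\|_{\rm op}\big)\|\delta\|+\sqrt K\rho . \tag{5}
$$

*Proof.* Both inequalities come from the identity

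$$
r=\big(\nabla V(z)-\nabla V(z_*)\big)+As+r_*,\qquad A=C_*^{-\top}-C^{-\top}=C^{-\top}(C-C_*)^\top C_*^{-\top}. \tag{6}
$$

For (4), note that $\langle g,\delta\rangle=\langle r,\delta\bar u\rangle$ and $\delta\bar u=z-z_*$. Pair each term of (6) with this vector and take expectations using (3).

- The first term gives at least $\mu\|\delta\|^2$, by strong convexity of $V$.
- The second gives $\langle A,C-C_*\rangle=\operatorname{tr}(N+N^{-1}-2I)$, where $N=C_*^{-1}C$. This is nonnegative because $N$ has positive eigenvalues: it is either triangular with positive diagonal or similar to a positive definite matrix.
- The third gives $\mathbb E\langle\nabla V(z_*),\delta\bar u\rangle-\langle C_*^{-\top},C-C_*\rangle$. This is the derivative of $F$ at its minimizer in the feasible direction $\delta$, so it is nonnegative.

For (5), we have $(\mathbb E\|g\|^2)^{1/2}\le\|r\|_J$. By (3), the three terms of (6) have $J$-norms at most

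$$
L\|\delta\bar u\|_J\le\sqrt KL\|\delta\|,\qquad \sqrt W\|A\|\le\omega\|C^{-1}\|_{\rm op}\|\delta\|,\qquad (\mathbb EJ^2)^{1/4}\rho\le\sqrt K\rho,
$$

the last by Cauchy–Schwarz. Add them. ∎

For a Gaussian base, (2) gives $\omega\le\sqrt{KL}$. For other bases, $W$ can be arbitrarily large even with bounded kurtosis. One integration by parts bounds $\omega$ by the quantities that appear in (1).

**Lemma 2 (General Bases).** *If $S\ge\max(L,\|C_*^{-1}\|_{\rm op}^2)$, then $\omega\le\sqrt K(\sqrt{2S}+\rho)$.*

*Proof.* See §C.1.

### 3.3 Non-Asymptotic Complexity

**Theorem 1 (Complexity of BBVI with STL).** *Use symmetric or diagonal scales, and let $\epsilon>0$. Put $\bar\epsilon=\epsilon$ for the Gaussian base, and $\bar\epsilon=\min\{\epsilon,1/(5L)\}$ for any other base. Take*

$$
\gamma=\mu/M,\qquad M=8K(L^2+\rho^2/\bar\epsilon).
$$

*Then $\mathbb E\|\lambda_T-\lambda_*\|^2\le\epsilon$ whenever*

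$$
T\ \ge\ 8\kappa^2(d+k_\varphi)\left(1+\frac{\sqrt{\mathrm D_{\mathrm F^4}(q_{\lambda_*},\pi)}}{L^2\bar\epsilon}\right)\log\frac{\Delta^2}{\epsilon}.
$$

*For the Gaussian base, $8$ may be replaced by $5$ in both places.*

*Proof.* Let $e_t=\mathbb E\|\lambda_t-\lambda_*\|^2$ and $R_t=\max(e_t,\epsilon)$. By (2), (5) and Minkowski's inequality,

$$
\mathbb E\|g_t\|^2\le\Big(\sqrt KL+\sqrt L\,\omega+\sqrt K\rho/\sqrt\epsilon\Big)^2R_t\le MR_t. \tag{7}
$$

The second inequality is Cauchy–Schwarz. For the Gaussian base, the bracket is at most $\sqrt K(2L+\rho/\sqrt\epsilon)$, and $2^2+1^2=5$. For other bases, Lemma 2 with $S=L$ bounds the bracket by

$$
\sqrt K\Big((1+\sqrt2)L+(1+1/\sqrt5)\,\rho/\sqrt{\bar\epsilon}\Big), \tag{8}
$$

and $(1+\sqrt2)^2+(1+1/\sqrt5)^2<8$.

Projection does not increase the distance to $\lambda_*$, and $2\gamma\mu\le1$. So (4) and (7) give

$$
e_{t+1}\le(1-2\gamma\mu)e_t+\gamma^2MR_t\le(1-\mu^2/M)R_t .
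$$

By induction, $R_T\le\max\{(1-\mu^2/M)^T\Delta^2,\epsilon\}$. This equals $\epsilon$ once $T\ge(M/\mu^2)\log(\Delta^2/\epsilon)$. ∎

**Corollary 1 (Linear Convergence).** *In the setting of Theorem 1, if $q_{\lambda_*}=\pi$, then $8\kappa^2(d+k_\varphi)\log(\Delta^2/\epsilon)$ steps suffice for every base and every $\epsilon>0$.*

**Remark 1 (Comparison with the Printed Bound).** Condition (1) is sufficient exactly as written if the base is Gaussian, or the family is perfectly specified, or $\epsilon\le1/(5L)$. Proposition 2 shows that it can fail in the remaining case.

**Remark 2 (Other Domains).** The proof applies unchanged to any closed convex subset of the triangular domain on which (2) holds, with $\lambda_*$ the minimizer over that subset.

### 3.4 Can We Keep the Triangular Scale?

By Proposition 1, keeping the triangular domain requires changing the algorithm. It suffices to cap the coefficient of the control variate. Fix $S\ge L$, take a singular value decomposition $C=U\Sigma Q^\top$, and define

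$$
h(x)=\frac{x}{\max(x^2,1/S)},\qquad B=Uh(\Sigma)Q^\top,\qquad Z=s\bar u^\top-[0,I],
$$

$$
\tilde g=g+P\big((C^{-\top}-B)Z\big).
$$

Since $\mathbb EZ=0$, we have $\mathbb E\tilde g=\mathbb Eg$. Moreover, $\tilde g=g$ whenever $\|C^{-1}\|_{\rm op}\le\sqrt S$.

**Theorem 2 (Triangular Scales with Capped STL).** *For the Gaussian base, let $S=L$ and $\bar\epsilon=\epsilon$. For any other base, let $S=(\sqrt L+\rho)^2$ and $\bar\epsilon=\min\{\epsilon,1/(80S)\}$. With this $\bar\epsilon$, and with $\tilde g$ in place of $g$, Theorem 1 holds on the triangular domain $\Lambda_L$.*

*Proof.* See §C.4.

**Remark 3 (Cost).** The projection still only clips the diagonal. However, computing $B$ by a singular value decomposition costs $O(d^3)$, so Theorem 2 does not restore the computational advantage of triangular scales.

## 4 DISCUSSIONS

**Where the Proof Becomes Shorter.** Three changes account for the simplification.

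1. Identity (6) gives the drift as well as the noise. No separate theorem on convexity of the objective or smoothness of the entropy is needed.
2. We add norms before squaring. This removes the weighted Young inequalities, their free parameter, and its later optimization.
3. We track $\max(e_t,\epsilon)$, which absorbs the misspecification into the constant $M$. The recursion has no additive term, so no general SGD theorem or conversion from rates to complexities is needed.

**Conclusions.** The bound of Kim et al. holds with its published constants when $C^{-1}$ is controlled in operator norm, apart from the coarse-accuracy case in Remark 1. We do not determine the worst-case complexity of unmodified STL on the triangular domain.

## A OVERVIEW OF THEOREMS

| Description | Result | Proof |
|---|---|---|
| Drift and second moment of STL | Lemma 1 | §3.2 |
| Score bound for non-Gaussian bases | Lemma 2 | §C.1 |
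| **Complexity of BBVI with STL** | **Theorem 1** | §3.3 |
| Failure of (1) for triangular scales | Proposition 1 | §C.2 |
| Failure of (1) at coarse accuracy | Proposition 2 | §C.3 |
| Complexity with triangular scales and capped STL | Theorem 2 | §C.4 |

Theorem 1 depends only on the two lemmas, and only on Lemma 1 for Gaussian families.

## B RELATED WORKS

**Earlier Analyses of STL.** The shortest valid earlier proof of linear convergence that we know is that of Domke et al. (2023), for a Gaussian base and symmetric scales. They bound the noise using the smoothness constant and an assumed stationary point of $\log\pi-\log q_{\lambda_*}$. They combine this with structural results of Domke (2020) and a general theorem for projected SGD. Their result does not give the Fisher-divergence bound (1). That formulation is due to Kim et al. (2024), whose argument builds on the same SGD theorem. Luu et al. (2024) and Kim et al. (2026) analyze other gradient estimators for Gaussian families.

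**Borrowed Ingredients.**

- The three-term split in (6) and the Cauchy–Schwarz bound on $r_*$ are from Kim et al. (2024), who use them for the second moment.
- The weight $J$ and its moment identity for $\bar u$ are from Domke (2019).
- The identity $\mathbb E\|\delta\bar u\|^2=\|\delta\|^2$ and the use of (2) to control differences of inverses are from Domke (2020). Inequality (4) is a first-order form of the strong convexity proved there.
- The one-step expansion for projected SGD is classical (Nemirovski et al., 2009).
- Step 2 of §C.4 adapts the standard Frobenius-norm Lipschitz argument for matrix functions. See Andersson et al. (2016) for the singular value setting.
- Reweighting a control variate is also standard, and Roeder et al. (2017) discuss it for STL.

## C PROOFS

### C.1 Proof of Lemma 2

Choose a unit vector $v$ such that $a=C_*^{-1}v$ has norm $\|C_*^{-1}\|_{\rm op}$. Then $\omega=\|a^\top s\|_J$. Put $f(u)=v^\top\nabla V(z_*)$, so that $a^\top s=f-v^\top r_*$. Moving $u$ along $a$ moves $z_*$ along $v$, so $a^\top\nabla f\le L$ almost everywhere.

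Let $Y=a^\top s-2a^\top u/J$. Integration by parts with $\phi=Jf$ is valid because $u$ and $s$ have fourth moments. It gives

$$
\mathbb E[JYf]=\mathbb E[J\,a^\top\nabla f]\le(d+1)L .
$$

Since $\mathbb E[(a^\top s)(a^\top u)]=\|a\|^2$ and $J\ge1$, we also have

$$
\|Y\|_J^2=\omega^2-4\|a\|^2+4\,\mathbb E[(a^\top u)^2/J]\le\omega^2 .
$$

Using $\|r_*\|_J\le\sqrt K\rho$, we obtain

$$
\omega^2-2\|a\|^2=\mathbb E[JY\,a^\top s]=\mathbb E[JY(f-v^\top r_*)]\le(d+1)L+\omega\sqrt K\rho .
$$

As $d+3\le2K$, this gives $\omega^2\le2KS+\omega\sqrt K\rho$. Hence $\omega\le\sqrt{2KS}+\sqrt K\rho$. ∎

### C.2 Proof of Proposition 1

Here $\lambda_*=[0,I]$ and $r=m+(C-C^{-\top})u$. The projection changes only the diagonal of $C$. Since $C_{ii}\ge1$, each update is polynomially bounded in $(\lambda,u)$, so all moments are finite. Suppose that $\mathbb E\|\lambda_T-\lambda_*\|^2\le1$ for some $T\le d^2/8$. Then $T\ge1$.

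**The last row restricts the stepsize.** Put $x=(m_d,C_{d1},\dots,C_{d,d-1})$ and $w=(1,u_1,\dots,u_{d-1})$. Because $C^{-\top}$ is upper triangular, one step sends $x$ to

$$
x^+=x-\gamma r_dw,\qquad r_d=x^\top w+(C_{dd}-1/C_{dd})u_d .
$$

The variable $u_d$ is centered and independent of $w$. Also $\mathbb Eww^\top=I$ and $\mathbb E\|w\|^2ww^\top\succeq dI$. Therefore

$$
\mathbb E\|x^+\|^2\ge(1-2\gamma+d\gamma^2)\,\mathbb E\|x\|^2 .
$$

Initially $\|x\|^2=4$, so $(1-2\gamma+d\gamma^2)^T\le1/4$. This forces $\gamma<2/d$. Bernoulli's inequality then gives $1-2\gamma T\le1/4$, that is, $\gamma\ge3/(8T)$.

**The first step leaves too much noise.** The location satisfies

$$
\mathbb E\|m_{t+1}\|^2=(1-\gamma)^2\,\mathbb E\|m_t\|^2+\gamma^2\,\mathbb E\|C_t-C_t^{-\top}\|^2 ,
$$

and the $(1,d)$ entry of $C_0^{-\top}$ is $2^{d-1}$. Using $1-\gamma\ge4^{-\gamma}$ for $0\le\gamma\le1/2$, we get

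$$
1\ge(\mathbb E\|m_T\|^2)^{1/2}\ge\gamma\,2^{d-1}4^{-\gamma T}\ge\frac{3}{8T}\,2^{d-1-4T/d}\ge\frac{3\cdot2^{d/2}}{2d^2}.
$$

The right side exceeds $1$ for $d\ge16$, a contradiction. ∎

### C.3 Proof of Proposition 2

**Construction.** For small $\eta>0$, take $\varphi=\frac12\mathcal N(0,\eta^2)+\frac12\mathcal N(0,2-\eta^2)$. It has variance $1$ and $k_\varphi\le6$. If $\tau$ is the variance of the sampled component, then $s=\mathbb E[u/\tau\mid u]$. Jensen's inequality gives $\mathbb Eu^2s^2\le3$ and $\mathbb Es^4\le3\eta^{-4}$. Integration by parts gives

$$
\mathcal I:=\mathbb Es^2\ge\big(\mathbb E[s\sin(u/\eta)]\big)^2=\eta^{-2}\big(\mathbb E\cos(u/\eta)\big)^2\ge\frac1{4e\eta^2}.
$$

For every $L\ge1$, Assumption 1 holds and $\lambda_*=[0,1]$. Thus $r_*=u-s$ and $\rho^2=O(\mathcal I)$.

Start at $\lambda_0=[2,L^{-1/2}]$. The right side of (1) is at most $56(L^2+\rho^2)\log10$. So there is an absolute constant $c$ such that, for each fixed $L$, the choice $T=\lceil c\mathcal I\rceil$ satisfies (1) for all small $\eta$.

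Fix $L$ with $\log L>21c\cdot16^{42c}$. Suppose that along a sequence $\eta\to0$, some stepsize achieves error at most $1$ at time $T$. The estimates below hold for sufficiently small $\eta$ in this sequence.

**The location.** We have $m_{t+1}=(1-\gamma)m_t-\gamma(C_tu-s/C_t)$. From $|\mathbb Em_T|=2|1-\gamma|^T\le1$ we obtain $\gamma<2$ and $\gamma T\ge1/2$. It also follows that the weights $w_t=\gamma^2(1-\gamma)^{2(T-1-t)}$, for $0\le t<T$, sum to at least $3\gamma/8$. Moreover,

$$
1\ge\operatorname{Var}m_T=\sum_{t<T}w_t\,\mathbb E\big[C_t^2-2+\mathcal I/C_t^2\big]\ge(\mathcal I-1)\sum_{t<T}\frac{w_t}{\mathbb EC_t^2}. \tag{9}
$$

Each bracket is at least $2\sqrt{\mathcal I}-2$, so $\gamma\to0$.

**The scale.** Let $x_t=C_t-L^{-1/2}\ge0$. We have $x_t(C_t-1/C_t)\ge x_t^2-1$ and $\mathbb Eu^3s=3$. Hence, conditionally on $\lambda_t$,

$$
\begin{aligned}
\mathbb Ex_{t+1}^2&\le(1-2\gamma)x_t^2+2\gamma+\gamma^2(m_t^2+6C_t^2+3L),\\
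\mathbb Em_{t+1}^2&\le(1-\gamma)m_t^2+\gamma^2(C_t^2+\mathcal IL).
\end{aligned}
$$

Set $\Phi_t=\mathbb E[x_t^2+2\gamma m_t^2]$, so that $\Phi_0=8\gamma$. Using $C_t^2\le2x_t^2+2/L$, we get $\Phi_{t+1}\le(1-\gamma/2)\Phi_t+\gamma(3+2\gamma^2\mathcal IL)$. Therefore

$$
\mathbb EC_t^2\le3/L+(6+4\gamma^2\mathcal IL)\min(\gamma t,2). \tag{10}
$$

**Contradiction.** Inserting (10) into (9) gives $\frac38\gamma(\mathcal I-1)\le15+8\gamma^2\mathcal IL$. Since $\gamma L\to0$, this yields $\gamma\mathcal I\le41$. Consequently $\gamma T\le42c$ and $w_t\ge\gamma^216^{-42c}$, and (10) improves to $\mathbb EC_t^2\le3/L+7\gamma t$.

Finally, $\gamma T\ge1/2$ gives $\gamma(\mathcal I-1)\ge1/(3c)$. Applying (9) again,

$$
1\ge\frac{16^{-42c}}{3c}\sum_{t<T}\frac{\gamma}{3/L+7\gamma t}\ge\frac{16^{-42c}}{3c}\int_0^{1/2}\frac{dy}{3/L+7y}\ge\frac{16^{-42c}}{21c}\log L>1 .
$$

This is the required contradiction. ∎

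### C.4 Proof of Theorem 2

**Step 1: the cap is inactive at the optimum.** We show that $\|C_*^{-1}\|_{\rm op}\le\sqrt S$.

For the Gaussian base we use Domke (2020, Theorem 7): if $\nabla V$ is $L$-Lipschitz, a KL minimizer over all nondegenerate Gaussians has covariance at least $I/L$. Under Assumption 1 this minimizer exists and is unique. Its Cholesky factor has singular values, and hence diagonal entries, at least $L^{-1/2}$. That factor is therefore $C_*$.

For other bases, take $a,v,f$ as in §C.1 and put $b^2=\mathbb E(a^\top s)^2$. Integration by parts gives

$$
b^2=\mathbb E[(a^\top s)(f-v^\top r_*)]\le L+b\rho,\qquad \|a\|^2=\mathbb E[(a^\top s)(a^\top u)]\le b\|a\| .
$$

So $\|a\|\le b\le\sqrt L+\rho$.

**Step 2: a Lipschitz bound for the cap.** For real $x$ and $|y|\ge S^{-1/2}$,

$$
|h(x)-h(y)|\le\sqrt S\,|x-y|/|y| .
$$

This is immediate when $|x|\ge S^{-1/2}$. Otherwise it follows from

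$$
S(x-y)^2-(Sxy-1)^2=(1-Sx^2)(Sy^2-1)\ge0 .
$$

For symmetric matrices $X,Y$ with orthonormal eigenpairs $(x_i,p_i)$ and $(y_j,q_j)$, and any scalar function $\psi$,

$$
\|\psi(X)-\psi(Y)\|^2=\sum_{i,j}\big(\psi(x_i)-\psi(y_j)\big)^2\langle p_i,q_j\rangle^2 .
$$

Take $X=\left(\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right)$, and build $Y$ from $C_*$ in the same way. Their eigenvalues are plus and minus the singular values. Since $h$ is odd, $h(X)$ and $h(Y)$ have the same block form, built from $B$ and $C_*^{-\top}$. Comparing $\psi=h$ with $\psi(x)=x$ gives

$$
\|B-C_*^{-\top}\|\le\beta\|\delta\|,\qquad \beta=\sqrt S\,\|C_*^{-1}\|_{\rm op}.
$$

**Step 3: the argument of Theorem 1.** Inequality (4) is unchanged because $\mathbb E\tilde g=\mathbb Eg$. Passing from $g$ to $\tilde g$ replaces the contribution $P(As\bar u^\top)$ of the middle term of (6) by

$$
P\big((C_*^{-\top}-B)Z\big)+P[0,A].
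$$

The first summand is centered, and $\mathbb EZZ^\top=(W-1)I$. The second is deterministic. Its only nonzero entries are $1/(C_*)_{ii}-1/C_{ii}$, so its norm is at most $\beta\|\delta\|$. The sum therefore has second moment at most $W\beta^2\|\delta\|^2=S\omega^2\|\delta\|^2$.

Thus (5) holds for $\tilde g$ with $\sqrt S$ in place of $\|C^{-1}\|_{\rm op}$. For the Gaussian base, (7) follows as before. For other bases, Lemma 2 bounds the new bracket in (7) by

$$
\sqrt K\big(L+\sqrt2S+\sqrt S\rho+\rho/\sqrt\epsilon\big).
$$

This is at most (8), because $S\le L+2\rho\sqrt S$ and $(1+2\sqrt2)\sqrt S\le4\sqrt S\le1/\sqrt{5\bar\epsilon}$. The recursion in the proof of Theorem 1 now applies. ∎
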